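# A MIN-MAX VARIATIONAL PRINCIPLE HOLDS EXACTLY UNDER THE CLARKE-LEDYAEV COMPACTNESS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ and $B$ be non-empty, closed, bounded and convex subsets of Banach spaces. We prove that every Lipschitz function has approximate first-order min-max stationary points on $A\times B$ if and only if at least one of the two sets is compact. The same condition is equivalent to a mean value inequality of Clarke-Ledyaev type for families of functions of two independent variables. In Hilbert space, the construction removes a nondegenerate quadratic saddle of infinite index and co-index by a smooth perturbation with bounded support, leaving a gradient that is bounded away from zero.

**Key words:** *multidirectional mean value inequality, variational principle, min-max problem, Palais-Smale sequence*

**Mathematics Subject Classification:** *49J52, 49J35, 47H10, 58E05*

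## 1 Introduction

In 1994 Clarke and Ledyaev [10] proved a mean value theorem in which both endpoints are replaced by sets. Let $A,B$ be non-empty, closed, bounded and convex subsets of a Banach space, *at least one of which is compact*, and let $f$ be locally Lipschitz. Then for every $\varepsilon>0$ there are $z\in\operatorname{co}(A\cup B)$ and a Clarke subgradient $\xi\in\partial f(z)$ such that

$$\inf_A f-\sup_B f<\langle \xi,a-b\rangle+\varepsilon,\quad \forall a\in A,\ \forall b\in B. \tag{1.1}$$

Related inequalities can be found in [3, 12, 15]. Hamamdjiev and Zlateva [13] obtained a version of (1.1) for convex, lower semicontinuous and bounded below functions, again with one compact set.

Here we derive (1.1), for Lipschitz $f$, from a principle for the problem of minimizing over $A$ while maximizing over $B$. We then show that compactness of one of the sets is *necessary and sufficient* for this principle.

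Let $A\subseteq X$ and $B\subseteq Y$. For $(a,b)\in A\times B$ and $(p,q)\in X^*\times Y^*$ put

$$\Gamma(a,b;p,q):=\sup_{a'\in A}\langle p,a-a'\rangle+\sup_{b'\in B}\langle q,b'-b\rangle\ \ge 0 .$$

The first-order stationarity condition for $\min_A\max_B F$ asks that $\Gamma(a,b;p,q)=0$ for some $(p,q)\in\partial F(a,b)$. Approximate stationary points of any accuracy exist precisely when the number

$$\operatorname{gap}F:=\inf\{\Gamma(a,b;p,q):\ (a,b)\in A\times B,\ (p,q)\in\partial F(a,b)\}$$

is zero. Denote by $\mu(A)$ the infimum of all $r>0$ for which $A$ contains a finite $r$-net.

We can now state the main theorem.

**Theorem 1.1.** *Let $X,Y$ be Banach spaces and let $A\subseteq X$, $B\subseteq Y$ be non-empty, closed, bounded and convex. The following are equivalent.*

(a) *At least one of $A$ and $B$ is compact.*

(b) *For every locally Lipschitz $F:\mathbb R\times X\times Y\to\mathbb R$ that is bounded on $[0,1]\times A\times B$, every $K>0$ and every*

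$$r<\sup_{b\in B}\inf_{a\in A}F(1,a,b)-\inf_{a\in A}\sup_{b\in B}F(0,a,b),$$

*there are $(t,a,b)\in[0,1]\times A\times B$ and $(\tau,p,q)\in\partial F(t,a,b)$ with*

$$\tau>r+K\,\Gamma(a,b;p,q).$$

(c) *$\operatorname{gap}F=0$ for every locally Lipschitz $F:X\times Y\to\mathbb R$ that is bounded on $A\times B$.*

*Moreover, there is an absolute constant $c>0$ such that*

$$c\min\{\mu(A),\mu(B)\}\le\sup\{\operatorname{gap}F:\ F\text{ is 1-Lipschitz}\}\le\min\{\mu(A),\mu(B)\}. \tag{1.2}$$

*If neither set is compact and each of $X,Y$ is separable or reflexive, then* (c) *fails for a Lipschitz function of class $C^\infty$.*

When $B$ is a point, (c) follows from Ekeland's principle [11] and needs no compactness. The theorem shows that this feature of minimization is lost for min-max problems on *every* pair of noncompact sets. Perturbations with small Lipschitz constant do not help, since they preserve the inequality $\operatorname{gap}F>0$. The minimax variational principles of [14, 18] concern a different notion, that of global saddle points.

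In Hilbert space we also obtain an unconstrained statement.

**Theorem 1.2.** *Let $\mathcal H=\mathcal H_+\oplus\mathcal H_-$ be an orthogonal decomposition of a Hilbert space, and let $Q(x):=\|x_+\|^2-\|x_-\|^2$. If both subspaces are infinite dimensional, then for every $r>0$ there is $g\in C^\infty(\mathcal H)$ with bounded derivatives of all orders such that $g=0$ outside the ball of radius $r$ about the origin, $|g|+\|\nabla g\|\le r$, and*

$$\inf_{x\in\mathcal H}\|\nabla (Q+g)(x)\|>0. \tag{1.3}$$

*If one of the subspaces is finite dimensional, then no bounded $C^1$ function $g$ with bounded support satisfies* (1.3).

The last assertion belongs to classical saddle point theory [19]. For two infinite dimensional subspaces, Benci and Rabinowitz [5] assume that $\nabla g$ is compact. By Theorem 1.2, without an assumption of this kind there need not be even a Palais-Smale sequence. The flexibility of critical points with infinite index and co-index was studied in [1]. Azagra and Cepedello Boiso [4] remove all critical points by uniform approximation, but in their generality no lower bound on the gradient is possible.

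The implication (a)$\Rightarrow$(b) adapts the method of [10], and our main contribution is the converse. Its closest predecessor is the theorem of Lin and Sternfeld [16] that every noncompact closed convex set in a Banach space has a Lipschitz self-map without approximate fixed points. The difficulty is to obtain a similar effect from the derivative of a single real function. In finite dimensions, fixed point problems were recently encoded in min-max problems on product sets [6, 7], with an accuracy that decreases with the dimension. We need a fixed accuracy in infinite dimensions, and we obtain it from the periodic function of Lemma 3.3.

Section 2 collects the tools. A model function on a sequence space is built in Section 3, and Theorem 1.1 is proved in Section 4. Section 5 treats two examples, which give a sharpened form of (1.1) and Theorem 1.2.

## 2 Preliminaries and Notations

All spaces are real, and $\mathbb B$ denotes the closed unit ball. Products carry the maximum norm, except for orthogonal sums of Hilbert spaces. Smoothness is understood in the sense of Fréchet.

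For a locally Lipschitz function $F$ we write $F^\circ(w;v)$ for Clarke's directional derivative and $\partial F(w)$ for Clarke's subdifferential. We use the following facts from [9, Chapter 2].

- The set $\partial F(w)$ is non-empty, convex and weak\* compact, with support function $F^\circ(w;\cdot)$. The function $F^\circ$ is jointly upper semicontinuous.
- The subdifferential reduces to the derivative for $C^1$ functions, and to the usual subdifferential for continuous convex functions.
- One has $\partial(-F)=-\partial F$ and $\partial(F_1+F_2)\subseteq\partial F_1+\partial F_2$. If $\pi$ is $C^1$, then $\partial(F\circ\pi)(w)\subseteq\pi'(w)^*\partial F(\pi(w))$.

We also need a standard selection principle, see [2, Section 1.5].

**Lemma 2.1.** *Let $S$ be a subset of a dual Banach space. If $0$ lies in the weak\* closure of $S$ but not in its norm closure, then $S$ contains a basic sequence with basis constant at most $2$.*

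Sequences in $\ell_\infty$ are indexed by $n\ge1$, and $e_n$ are the unit vectors. Put

$$\Delta:=\Big\{x\in\ell_\infty:\ \sum_n|x_n|\le16\Big\}.$$

**Lemma 2.2.** *Let $A\subseteq X$ be closed, bounded and convex, let $0<d<\mu(A)$, and let $k\in\mathbb N$. There is an affine map $\pi:X\to(\ell_\infty)^k$ with Lipschitz constant at most $512k/d$ such that $\pi(A)\supseteq\Delta^k$. If $X$ is separable or reflexive, one can also have $\pi(X)\subseteq (c_0)^k$.*

*Proof.* Take a $d$-separated sequence $(a_n)_{n\ge0}$ in $A$ and a weak\* cluster point $\bar a\in X^{**}$ of it. After discarding at most one term, $\|a_n-\bar a\|\ge d/2$ for all $n$. By Lemma 2.1 we may assume that $(a_n-\bar a)_{n\ge 0}$ is basic with constant at most $2$. Its coefficient functionals have norm at most $8/d$. Extending them to $X^{**}$ and restricting to $X$, we get $p_n\in X^*$ with

$$\langle p_n,a_m-a_0\rangle=\delta_{nm},\quad \forall n,m\ge1 .$$

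If $X$ is separable or reflexive, pass to a subsequence of the indices $n\geq 1$ along which $p_n$ converges weak\* to some $p$. Since $p$ vanishes at all $a_m-a_0$, we may replace $p_n$ by $p_n-p$ and so make the sequence weak\* null. In all cases $\|p_n\|\le16/d$.

Relabel the indices $n\ge1$ as triples $(i,j,\pm)$ with $1\le i\le k$ and $j\ge1$. Let the $j$-th coordinate of the $i$-th component of $\pi(x)$ be

$$16k\,\langle p_{i,j,+}-p_{i,j,-},\,x-a_0\rangle .$$

Then $\pi(a_0)=0$, and $\pi(a_{i,j,\pm})$ is $\pm16k$ times the corresponding unit vector. Every point of $\Delta^k$ is therefore the image of a countable convex combination of the $a_n$. Such combinations belong to $A$. □

## 3 The Model Function

Define $J:(\ell_\infty)^5\to(\ell_\infty)^5$ by

$$J(u^1,\dots,u^5):=(u^1,u^2,u^3,-u^4,-u^5).$$

The first three components will be minimized and the last two maximized.

**Proposition 3.1.** *There is a Lipschitz function $H:(\ell_\infty)^5\to\mathbb R$ such that for every $u\in(\ell_\infty)^5$ one can find $w\in\Delta^5$ with*

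$$\langle\xi,J(u-w)\rangle\ge1,\quad\forall\xi\in\partial H(u). \tag{3.1}$$

*The restriction of $H$ to $(c_0)^5$ is $C^\infty$. The derivatives of each order of its restriction to $(\ell_2)^5$ are bounded on bounded sets.*

We first work on the open, bounded and convex set

$$\Omega:=\{x\in\ell_\infty:\ \operatorname{dist}(x,3\Delta)<1/20\}.$$

Fix a nonincreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $j\ge1$ let $\chi_j(s):=\chi(|s|-j)$. Thus $\chi_j(s)=1$ for $|s|\le j$, and $\chi_j(s)=0$ for $|s|\ge j+1$.

For $x\in\Omega$ and $n\ge1$, with the convention $x_0:=6$, set

$$V_n(x):=\big[1-\chi_5(x_{n-1})\chi_3(x_n)\chi_2(x_{n+1})\big]\,\chi_6(x_n)\,\chi_4(x_{n+1})\prod_{k\ge n+2}\chi_1(x_k).$$

The map $\Phi(x):=(8V_n(x))_{n\ge1}$ is an explicit smooth variant of the map of Lin and Sternfeld [16].

**Lemma 3.2.** *Let $x\in\Omega$.*

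(i) *If $V_n(x)>0$, then $|x_n|<7$ and $V_m(x)=0$ whenever $|m-n|\ge2$.*

(ii) *There is $n\ge1$ such that either $V_n(x)=1$, or $V_n(x)=0$ and $|x_n|>1$.*

*Consequently, $\Phi(x)\in\Delta$ and $\|x-\Phi(x)\|>1$.*

*Proof.* (i) If $V_n(x)>0$, then $|x_n|<7$, $|x_{n+1}|<5$ and $|x_k|<2$ for $k\ge n+2$. So the square bracket in $V_m(x)$ vanishes for every $m\ge n+2$. The case $m\le n-2$ follows by exchanging $m$ and $n$.

(ii) Let $m\ge0$ be the largest index with $|x_m|>1$. We go through the possibilities in turn.

- If $|x_m|\ge6$, then $V_{m+1}(x)=1$.
- Otherwise $|x_m|<6$, so $m\ge1$. If $|x_m|\ge4$ or $|x_{m-1}|\ge6$, then $V_m(x)=1$.
- Otherwise $|x_m|<4$ and $|x_{m-1}|<6$, so $m\ge2$. If $|x_m|\ge3$ or $|x_{m-1}|\ge4$, then $V_{m-1}(x)=1$.
- Otherwise $|x_m|<3$ and $|x_{m-1}|<4$. Then $V_m(x)=0$, while $|x_m|>1$.

By (i), $\Phi(x)$ has at most two non-zero coordinates, so it lies in $\Delta$. For the index given by (ii) we have $|x_n-8V_n(x)|>1$. □

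Fix an even convex $C^\infty$ function $h:\mathbb R\to\mathbb R$ with $h=0$ on $[-2/5,2/5]$ and $h(1/2)=1$. Then $sh'(s)\ge h(s)\ge0$ for all $s$, and $h(s)\ge1$ for $|s|\ge1/2$. Write $N(x):=\sum_nh(x_n)$, and for $a,b\in\Omega$ put

$$D(a,b):=N(a-b),\qquad E(a,b):=N(b-\Phi(a)).$$

These are the two losses in the familiar imitation game associated with a fixed point problem, cf. [17]. By Lemma 3.2, some coordinate of $a-b$ or of $b-\Phi(a)$ has modulus greater than $1/2$. Hence

$$D+E\ge1\quad\text{on }\Omega^2. \tag{3.2}$$

All sums and products in this construction have locally a uniformly bounded number of non-trivial terms. Indeed, a point of $\Omega$ has at most $960$ coordinates of modulus greater than $1/10$. On the ball of radius $1/10$ around it, the other coordinates stay in $[-1/5,1/5]$. At such coordinates every $\chi_j$ equals $1$, and $h$ vanishes at each of them and at the difference of any two. Also, $V_n=0$ if $n\ge2$ and the coordinates $n-1,n,n+1$ are of this kind.

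It follows that $\Phi,N,D,E$, and the function $G$ defined below, are $C^\infty$ and may be differentiated termwise. They are bounded on their domains, together with their derivatives of each order.

The next lemma is the key step. It provides a function that is periodic in $s$, and yet decreases in $s$ at a definite rate whenever the other two variables are nearly stationary.

**Lemma 3.3.** *There are $\kappa>0$ and a bounded $C^\infty$ function $P:\mathbb R\times\Omega^2\to\mathbb R$, with bounded derivatives of all orders and periodic in the first variable, such that at every point $(s,a,b)$ at least one of the following holds:*

$$P_s\le-\tfrac14,\qquad\langle P_a,a-b\rangle\ge\kappa,\qquad\langle P_b,\Phi(a)-b\rangle\ge\kappa. \tag{3.3}$$

*Here subscripts denote partial derivatives.*

*Proof.* Let $\psi:=1-\chi$. For $s\in[0,3]$ define

$$P:=\psi(s)D-\psi(s-1)(D+E-1)+\psi(s-2)E-\frac s3,$$

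and extend $P$ with period $3$ in $s$. On $[-1,1]$ the extension equals $\psi(s)D-\chi(s+1)E-s/3$, so it is smooth.

Let $M$ be an upper bound for $D$, $E$ and $\psi'$. The derivative $\psi'$ vanishes wherever $\psi\in\{0,1\}$. Hence on the compact set $\{\psi'\ge1/(12M)\}$ both $\psi$ and $\chi$ are at least some $\kappa_0>0$. Put $\kappa:=\kappa_0/(12M)$.

Suppose that $P_s>-1/4$ at a point with $s\in[0,3]$. For $s\in[1,2]$, (3.2) gives $P_s\le-1/3$. Two cases remain.

Case 1. $s\in[0,1]$. Here $P=\psi(s)D-s/3$, so $\psi'(s)D>1/12$. Both factors exceed $1/(12M)$, and therefore

$$\langle P_a,a-b\rangle=\psi(s)\sum_nh'(a_n-b_n)(a_n-b_n)\ge\psi(s)D\ge\kappa .$$

Case 2. $s\in[2,3]$. Here $P=-\chi(s-2)E+1-s/3$, so $\psi'(s-2)E>1/12$. In the same way,

$$\langle P_b,\Phi(a)-b\rangle\ge\chi(s-2)E\ge\kappa .\qquad\square$$

We now use $P$ at high frequency to push the $n$-th coordinate of a further variable $x$ whenever $V_n(x)=1$. By Lemma 3.2(i), one copy of $(a,b)$ suffices for the even indices and one for the odd indices.

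**Lemma 3.4.** *There are $\varepsilon_0>0$ and a bounded $C^\infty$ function $G:\Omega^5\to\mathbb R$, with bounded derivatives of all orders, that has the following property. For every $u\in\Omega^5$ there is $w$, each component of which lies in $\Delta\cup\{u^1,\dots,u^5\}$, such that*

$$\langle G'(u),J(u-w)\rangle\ge\varepsilon_0 .$$

*Proof.* Write $u=(x,a^0,a^1,b^0,b^1)$, and let $[n]\in\{0,1\}$ be the parity of $n$. Fix $\delta\in(0,1/8]$ with $\delta h'(7)\le1/8$. For $\eta>0$ put

$$G(u):=\delta N(x)+\eta\sum_nV_n(x)\,P\big(x_n/\eta,\,a^{[n]},b^{[n]}\big).$$

For $v\in\ell_\infty$ we have

$$\langle G_x,v\rangle=\sum_k\Big[\delta h'(x_k)+V_k(x)P_s\big(x_k/\eta,a^{[k]},b^{[k]}\big)\Big]v_k+\eta\langle R,v\rangle, \tag{3.4}$$

where $R:=\sum_nP(x_n/\eta,a^{[n]},b^{[n]})V_n'(x)$. Since $P$ is bounded, $\|R\|$ is bounded independently of $u$ and $\eta$. Fix $\eta$ so small that $50\eta\|R\|\le\delta/2$ on $\Omega^5$, and put $\varepsilon_0:=\min\{\delta/2,\eta\kappa\}$.

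Given $u$, let $\hat x$ be obtained from $x$ by setting to zero every coordinate $k$ with $V_k(x)=0$. By Lemma 3.2(i), $\sum_k|\hat x_k|\le14$. Also $\|x-\hat x\|\le\|x\|\le49$. Take $n$ as in Lemma 3.2(ii). In each case below, $w$ is obtained by changing a single component of $u$.

Case 1. $V_n(x)=0$ and $|x_n|>1$. Replace $x$ by $\hat x\in\Delta$. By (3.4),

$$\langle G_x,x-\hat x\rangle\ge\delta\sum_{k:\,V_k(x)=0}h'(x_k)x_k-\frac\delta2\ge\delta h(x_n)-\frac\delta2\ge\frac\delta2 .$$

Case 2. $V_n(x)=1$. By Lemma 3.2(i), $V_m(x)=0$ for all other $m$ of the same parity. Hence the derivatives of $G$ with respect to $a^{[n]}$ and $b^{[n]}$ are $\eta P_a$ and $\eta P_b$, evaluated at $(x_n/\eta,a^{[n]},b^{[n]})$. We apply Lemma 3.3 at this point.

If the second inequality in (3.3) holds, replace $a^{[n]}$ by $b^{[n]}$. If the third holds, replace $b^{[n]}$ by $\Phi(a^{[n]})\in\Delta$. Either choice gives $\langle G'(u),J(u-w)\rangle\ge\eta\kappa$.

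If the first inequality holds, replace $x$ by $\hat x+e_n\in\Delta$. In (3.4) with $v=x-\hat x-e_n$, the terms with $k\ne n$ are non-negative, and $v_n=-1$. Since $|x_n|<7$,

$$\langle G_x,x-\hat x-e_n\rangle\ge\frac14-\delta h'(7)-\frac\delta2\ge\frac\delta2 .\qquad\square$$

It remains to add a convex penalty that confines all components to a neighbourhood of $\Delta$.

*Proof of Proposition 3.1.* Let $L:=\sup\|G'\|$, and fix $\gamma\in(0,1/60)$ with $18\gamma L\le\varepsilon_0/2$. Choose an even convex $C^\infty$ function $\varphi$ that vanishes near $0$ and satisfies $|s|-\gamma\le\varphi(s)\le|s|$. The set

$$C:=\Big\{x\in\ell_\infty:\ \sum_n\varphi(x_n)\le16\Big\}$$

is the closed unit ball of an equivalent norm $\nu$ on $\ell_\infty$, and

$$\Delta\subseteq C\subseteq\Delta+\gamma\mathbb B,\qquad 3C\subseteq\Omega,\qquad\|\cdot\|\le17\nu .$$

On $c_0\setminus\{0\}$ the norm $\nu$ is determined by the locally finite equation $\sum_n\varphi(x_n/\nu)=16$. The derivative of the left side with respect to $\nu$ is at most $-16/\nu$, so $\nu$ is $C^\infty$ there by the implicit function theorem. This is Kuiper's smooth norm, see [8].

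Let $\rho:\mathbb R\to[0,\infty)$ be convex, Lipschitz and $C^\infty$, and vanish exactly on $(-\infty,1]$. Put

$$\widetilde G(u):=G(u)\prod_{i=1}^5\chi\big(\nu(u^i)-2\big)\quad\text{on }\Omega^5,$$

and $\widetilde G:=0$ elsewhere. Since $\widetilde G$ vanishes outside the closed set $(3C)^5\subseteq\Omega^5$, it is Lipschitz on the whole space, with some constant $L'$. For $M>0$ define

$$H(u):=\widetilde G(u)+M\sum_{i=1}^3\rho(\nu(u^i))-M\sum_{i=4}^5\rho(\nu(u^i)).$$

Fix $u$ and let $t:=\max_i\nu(u^i)$. The function $\rho\circ\nu$ is convex and vanishes on $\Delta$. By the sum rule, for every $\xi\in\partial H(u)$ there is therefore $\zeta\in\partial\widetilde G(u)$ such that

$$\langle\xi,J(u-w)\rangle\ge\langle\zeta,J(u-w)\rangle+M\rho(t),\quad\forall w\in\Delta^5. \tag{3.5}$$

Case 1. $t\le1+\gamma$. Then $\widetilde G=G$ near $u$, so $\zeta=G'(u)$. Moreover, every $u^i$ lies in $\Delta+18\gamma\mathbb B$. Take $w$ from Lemma 3.4 and move each of its components by at most $18\gamma$ into $\Delta$. The right side of (3.5) is then at least $\varepsilon_0-18\gamma L\ge\varepsilon_0/2$.

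Case 2. $t>1+\gamma$. Take $w=0$. By convexity of $\rho$, the right side of (3.5) is at least

$$t\Big(M\,\frac{\rho(1+\gamma)}{1+\gamma}-17L'\Big).$$

This exceeds $\varepsilon_0/2$ once $M$ is fixed large enough.

Multiplying $H$ by $2/\varepsilon_0$ gives (3.1). The function $H$ is $C^\infty$ on $(c_0)^5$, because $\rho\circ\nu$ and $\chi(\nu-2)$ are constant where $\nu<1$.

Finally, let $x$ range over a bounded subset of $\ell_2$ with $\nu(x)\ge1$. Near $x$, at most $k$ coordinates contribute to the equation for $\nu$, where $k$ is independent of $x$. So $\nu$ is locally the same smooth function of $k$ coordinates, evaluated near a fixed compact subset of $\mathbb R^k\setminus\{0\}$. Its derivatives of each order are thus bounded on this set. Together with the bounds for $G$, this proves the last assertion. □

## 4 Proof of Theorem 1.1

(a)$\Rightarrow$(b). Replacing $F(t,x,y)$ by $-F(1-t,x,y)$ and exchanging the roles of the sets leaves the assertion unchanged. We may therefore assume that $B$ is compact. Choose $a_0\in A$, $b_1\in B$ and $r'$ with

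$$r<r'<\inf_{a\in A}F(1,a,b_1)-\sup_{b\in B}F(0,a_0,b). \tag{4.1}$$

Let $W:=[0,1]\times A\times B$. For $w=(t,a,b)\in W$ and $(\alpha,\beta)\in A\times B$ put

$$v(w,\alpha,\beta):=\big(1,\ K(\alpha-a),\ K(b-\beta)\big).$$

Suppose that the conclusion fails. Then for all $w\in W$ and all $\xi=(\tau,p,q)\in\partial F(w)$,

$$\inf_{(\alpha,\beta)\in A\times B}\langle\xi,v(w,\alpha,\beta)\rangle=\tau-K\,\Gamma(a,b;p,q)\le r .$$

The pairing is affine in each of $\xi$ and $(\alpha,\beta)$, and $\partial F(w)$ is weak\* compact. By the minimax theorem [20], for each $w$ there is $(\alpha,\beta)$ with $F^\circ(w;v(w,\alpha,\beta))<r'$. By upper semicontinuity, the same pair works in a neighbourhood of $w$. A locally Lipschitz partition of unity and the convexity of $F^\circ(w;\cdot)$ now give locally Lipschitz maps $\alpha:W\to A$ and $\beta:W\to B$ such that

$$F^\circ\big(w;v(w,\alpha(w),\beta(w))\big)<r',\quad\forall w\in W. \tag{4.2}$$

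Let $\mathcal B$ be the set of maps $b:[0,1]\to B$ with Lipschitz constant at most $K\operatorname{diam}B$. It is convex, and it is compact in $C([0,1],Y)$ by the Arzelà-Ascoli theorem. For $b\in\mathcal B$ consider the equation

$$a(t)=e^{-Kt}a_0+\int_0^tKe^{-K(t-s)}\alpha(s,a(s),b(s))\,ds .$$

The right side is an average of points of $A$, so the contraction principle gives a unique local solution with values in $A$. This solution satisfies $a'=K(\alpha-a)$, has bounded speed, and hence extends to $[0,1]$. The map $\alpha$ is Lipschitz on a neighbourhood in $W$ of the compact curve $(t,a(t),b(t))$. By Gronwall's lemma, $a$ depends continuously on $b$ in the uniform norm.

Define

$$(Tb)(t):=e^{-K(1-t)}b_1+\int_t^1Ke^{-K(s-t)}\beta(s,a(s),b(s))\,ds .$$

Then $Tb$ takes values in $B$ and $(Tb)'=K(Tb-\beta)$. Thus $T$ is a continuous self-map of $\mathcal B$, and Schauder's theorem gives a fixed point $b$.

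The corresponding curve $w(t):=(t,a(t),b(t))$ satisfies $w'=v(w,\alpha(w),\beta(w))$, with $a(0)=a_0$ and $b(1)=b_1$. By (4.2), the Lipschitz function $F\circ w$ has derivative less than $r'$ almost everywhere. Hence

$$F(1,a(1),b_1)-F(0,a_0,b(0))\le r',$$

which contradicts (4.1).

(b)$\Rightarrow$(c). Regard $F$ as a function that does not depend on $t$, and fix an admissible $r$. Then $\tau=0$, so (b) gives $\operatorname{gap}F<-r/K$ for every $K>0$.

(c)$\Rightarrow$(a). Suppose that neither set is compact, and take $0<d<\min\{\mu(A),\mu(B)\}$. Lemma 2.2 gives affine maps $\pi_A:X\to(\ell_\infty)^3$ and $\pi_B:Y\to(\ell_\infty)^2$ with $\pi_A(A)\supseteq\Delta^3$ and $\pi_B(B)\supseteq\Delta^2$. Put

$$F(x,y):=H(\pi_A(x),\pi_B(y)).$$

If $\Lambda$ is the Lipschitz constant of $H$, then $F$ has Lipschitz constant at most $1536\Lambda/d$.

Let $(a,b)\in A\times B$ and $(p,q)\in\partial F(a,b)$. Put $u:=(\pi_A(a),\pi_B(b))$ and take $w\in\Delta^5$ as in Proposition 3.1. Choose $(a',b')\in A\times B$ with $(\pi_A(a'),\pi_B(b'))=w$. By the chain rule, for some $\xi\in\partial H(u)$,

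$$\langle p,a-a'\rangle+\langle q,b'-b\rangle=\langle\xi,J(u-w)\rangle\ge1 .$$

Thus $\operatorname{gap}F\ge1$, and (c) fails. If each of $X,Y$ is separable or reflexive, we choose $\pi_A,\pi_B$ with values in powers of $c_0$, and then $F$ is $C^\infty$.

It remains to prove (1.2). Normalizing the above $F$ and letting $d$ tend to $\min\{\mu(A),\mu(B)\}$ gives the lower bound with $c:=1/(1536\Lambda)$.

For the upper bound, let $F$ be $1$-Lipschitz and let $r>\mu(B)$. Let $B_0\subseteq B$ be the convex hull of a finite $r$-net of $B$. The pair $(A,B_0)$ satisfies (a), hence (c). Since $\|q\|\le1$, replacing $B_0$ by $B$ increases $\Gamma$ by at most $r$. Therefore $\operatorname{gap}F\le\mu(B)$, and by symmetry $\operatorname{gap}F\le\mu(A)$. □

## 5 Examples

The first example is the family $f(ta+(1-t)b)$. For Lipschitz $f$ it gives (1.1) with additional information: the mean value point lies on a segment at whose endpoints the subgradient almost supports $A$ and $B$.

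**Corollary 5.1.** *Let $A,B\subseteq X$ be non-empty, closed, bounded and convex, with at least one of them compact, and let $f:X\to\mathbb R$ be Lipschitz. For every $\varepsilon>0$ there are $a\in A$, $b\in B$, $z\in[a,b]$ and $\xi\in\partial f(z)$ such that*

$$\langle\xi,a\rangle<\inf_A\xi+\varepsilon,\qquad\langle\xi,b\rangle>\sup_B\xi-\varepsilon,\qquad\inf_Af-\sup_Bf<\langle\xi,a-b\rangle+\varepsilon .$$

*Proof.* Let $L$ be a Lipschitz constant of $f$, and put $d:=\sup\{\|a-b\|:a\in A,\ b\in B\}$. Fix $\theta\in(0,1/2)$ with $2\theta Ld<\varepsilon/2$, and set

$$F(t,x,y):=f(sx+(1-s)y),\qquad s:=\theta+(1-2\theta)t .$$

On $A\times B$ we have $F(1,\cdot,\cdot)\ge\inf_Af-\theta Ld$ and $F(0,\cdot,\cdot)\le\sup_Bf+\theta Ld$. So Theorem 1.1(b) applies with $r:=\inf_Af-\sup_Bf-\varepsilon/2$. By the chain rule, the resulting subgradient has the form

$$(\tau,p,q)=\big((1-2\theta)\langle\xi,a-b\rangle,\ s\xi,\ (1-s)\xi\big),\qquad\xi\in\partial f(sa+(1-s)b).$$

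Since $s$ and $1-s$ are at least $\theta$,

$$(1-2\theta)\langle\xi,a-b\rangle>r+K\theta\,\Gamma(a,b;\xi,\xi).$$

As $|\langle\xi,a-b\rangle|\le Ld$, this gives the third inequality. It also gives $\Gamma(a,b;\xi,\xi)\le(Ld+|r|)/(K\theta)$, and the first two follow when $K$ is large. □

The necessity in Theorem 1.1 concerns functions of two independent variables. We do not claim that the special case (1.1) fails for every pair of noncompact sets.

The second example is the quadratic saddle.

*Proof of Theorem 1.2.* Suppose that both subspaces are infinite dimensional. Identify $(\ell_2)^3$ and $(\ell_2)^2$ with closed subspaces of $\mathcal H_+$ and $\mathcal H_-$. Let $\Pi$ be the orthogonal projection onto $(\ell_2)^5$, and extend $J$ by $Jx:=x_+-x_-$.

Choose a convex nondecreasing $C^\infty$ function $\omega$ that vanishes on $(-\infty,768]$ and has derivative $1$ for large arguments. Put

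$$f(x):=H(\Pi x)+\omega(\|x_+\|^2)-\omega(\|x_-\|^2).$$

Given $x$, take $w\in\Delta^5$ from Proposition 3.1 for $u=\Pi x$. Then $\|w_\pm\|^2\le768$ and $\|w\|\le36$. The convex function $\omega(\|\cdot\|^2)$ is non-negative and vanishes at $w_\pm$. Together with (3.1), this gives $\langle\nabla f(x),J(x-w)\rangle\ge1$. Hence

$$\|\nabla f(x)\|\ge\frac1{\|x\|+36},\quad\forall x\in\mathcal H. \tag{5.1}$$

The function $f-Q$ is Lipschitz, because $H\circ\Pi$ is Lipschitz and $\omega(s)-s$ is eventually constant. For $R\ge1$ put

$$g(x):=\chi\big(\|x\|^2/R^2-1\big)\,\big(f(x)-Q(x)\big).$$

This is a $C^\infty$ function with bounded support and bounded derivatives of all orders. On its support $|f-Q|=O(R)$, while the gradient of the first factor is $O(1/R)$. Thus $\|\nabla g\|\le\Lambda_1$ for a constant $\Lambda_1$ independent of $R$.

Fix $R\geq 1$ with $2R\ge\Lambda_1+1$. For $\|x\|<R$ we have $Q+g=f$, and (5.1) applies. For $\|x\|\ge R$,

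$$\|\nabla(Q+g)(x)\|\ge2R-\Lambda_1\ge1 .$$

This proves (1.3). Replacing $g(x)$ by $\lambda^2g(x/\lambda)$ preserves (1.3), and for small $\lambda>0$ it gives the required bounds on the support and on $|g|+\|\nabla g\|$.

Now suppose that one of the subspaces is finite dimensional. Let $g$ be a bounded $C^1$ function with support in $R\mathbb B$, and let $A$ and $B$ be the closed balls of radius $R+1$ about the origin in $\mathcal H_+$ and $\mathcal H_-$. By Theorem 1.1, $\operatorname{gap}(Q+g)=0$.

At a point $x\in A\times B$ with $\|x\|>R$, testing with $a'=b'=0$ gives $\Gamma\ge2\|x\|^2>2R^2$. At a point with $\|x\|\le R$ we have $\Gamma\ge\|\nabla(Q+g)(x)\|$. Hence the infimum in (1.3) is zero. □
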